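\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\let\proof\relax\let\endproof\relax
\usepackage{amsthm}
\usepackage{cite}

\def\RR{\mathbb{R}}
\def\PP{\mathbb{P}}
\def\EE{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\sgn}{sgn}

\newtheorem{problem}{Problem}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\title{\LARGE\bf A Short Proof of the Output-Feedback Safety Bound\\
for Discrete-Time Linear Gaussian Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhao, Cai and Yin bounded the finite-horizon safety probability of a
linear Gaussian system whose controller enforces a barrier constraint on
the Kalman prediction. Their barrier function is twice continuously
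differentiable, is bounded above, and has a bounded Hessian. We give a
short, self-contained proof of their bound, for every controller that
meets the constraint and computes its input from earlier measurements.
The proof follows the mean barrier value carried by the trajectories
that have not yet exited. One scalar inequality for this quantity yields
both cases of the bound, without a supermartingale, a frozen system or a
dynamic programming operator. Two examples show that the restriction to
earlier measurements cannot be dropped, and that one intermediate
inequality of the original statement needs a correction in a boundary
case. The correction leaves the explicit bound unchanged.
\end{abstract}

\section{Introduction}

Control barrier functions (CBFs) turn a safety requirement into an
inequality on the input that can be enforced online, in continuous time
\cite{ames} or in discrete time \cite{agrawal}. Under noise with
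unbounded support, one usually asks the inequality to deliver a lower
bound on the probability of staying safe over a finite horizon.

The standard bound of this kind goes back to Kushner \cite{kushner}. It
was applied to barrier certificates in \cite{santoyo} and to
discrete-time CBFs in \cite{cosner}. It has two cases, according to the
sign of the offset in the expected barrier inequality. The proof in
\cite{cosner} builds a one-parameter family of supermartingales, applies
Ville's inequality, and optimizes the parameter in each case. For zero
offset, a single supermartingale is enough \cite{freedman}.

Proofs without martingale inequalities are also known. Xue \cite{xue},
working with a complementary range of rates, freezes the system at its
exit time and iterates the expected certificate value. Laurenti and
Lahijanian \cite{laurenti} compare the certificate with a dynamic
programming value function. Chen, Li and Yin \cite{chen} obtain both
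cases of Kushner's bound by such a comparison, and theirs is the
simplest earlier proof of it that we know. The inductions in
\cite{xue,chen} treat safe and unsafe states separately. They close for
one sign of the offset, and the other sign is reduced to that one by
changing the rate.

When the state is not measured, the barrier has to be evaluated at an
estimate. Clark \cite{clark} raises the barrier threshold so as to
absorb the estimation error, and Lin and Egerstedt \cite{lin} derive a
sub-Gaussian bound under a different constraint. Zhao, Cai and Yin
\cite[Theorem~1]{zhao} combine Clark's threshold, the Kalman predictor
and the bound of \cite{cosner} into an explicit output-feedback
guarantee.

In this paper, we prove the guarantee of \cite{zhao} from first
principles, in its original setting: linear Gaussian dynamics and a
$C^2$ barrier that is bounded above and has a bounded Hessian. Our
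contributions are the following.
\begin{itemize}
\item First, we give trajectories weight zero once their estimate has
exited. If $p_k$ is the probability of not having exited by time $k$,
$m_k$ is the mean barrier value on that event, and $L$ bounds the
shifted barrier from above, then
\[
m_{k+1}\ge\alpha m_k+\delta'p_k,\qquad m_k/L\le p_k\le1 .
\]
The two cases of the bound are the two ends of this range for $p_k$.
\item Second, we settle two points in the statement. The input at time
$k$ must be chosen without the measurement at time $k$, as the proof in
\cite{zhao} implicitly assumes. Also, the intermediate inequality
\cite[(15)]{zhao} can fail as printed. We prove it with an estimate on
the threshold counted as an exit, and we prove it as printed when the
barrier has no local maximum at the threshold. The explicit bound holds
in either case.
\end{itemize}
Killing a process at its exit time is a classical device, and iterating
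a first moment is the idea of \cite{xue}. The three lemmas below are
also essentially known. We include their proofs, so that the argument
rests only on elementary calculus and probability.

Section~\ref{sec:prelim} sets up the problem, and
Section~\ref{sec:main} proves the theorem. Section~\ref{sec:examples}
gives the two examples, and Section~\ref{sec:conclusion} closes the
paper.

\section{Preliminaries}\label{sec:prelim}

\subsection{System Model}

We fix a horizon $T\ge1$ and study the system
\begin{subequations}\label{eq:sys}
\begin{align}
x_{k+1}&=A_kx_k+B_ku_k+w_k,\\
y_k&=C_kx_k+v_k,
\end{align}
\end{subequations}
with state $x_k\in\RR^n$, input $u_k$ and measurement $y_k$. We write
$y_{0:k}=(y_0,\dots,y_k)$ and $a^+=\max\{a,0\}$. Norms are Euclidean
norms or the operator norms they induce.

\begin{assumption}\label{ass:noise}
The vectors $x_0\sim\mathcal N(\hat x_0,P_0)$,
$w_k\sim\mathcal N(0,Q_k)$ and $v_k\sim\mathcal N(0,R_k)$, $k\ge0$, are
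mutually independent.
\end{assumption}

Singular covariances are allowed. In particular, $P_0=0$ describes a
known initial state.

\begin{definition}[\textbf{Admissible Controller}]
A controller is admissible if $u_0$ is deterministic and each later
$u_k$ is a Borel function of $y_{0:k-1}$.
\end{definition}

\begin{definition}[\textbf{Safety Probability}]
The safety probability for a barrier function $h:\RR^n\to\RR$ is
\[
P_s^x=\PP\Big[\min_{0\le k\le T}h(x_k)\ge0\Big].
\]
\end{definition}

\begin{problem}
Bound $P_s^x$ from below for an admissible controller that enforces a
barrier constraint on the state estimate.
\end{problem}

\subsection{Expected Value of the Barrier Function}

\begin{assumption}\label{ass:h}
The function $h$ is twice continuously differentiable and has a zero.
There are constants $M,\lambda_{\max}>0$ such that $h(x)\le M$ and
$\|\nabla^2h(x)\|\le\lambda_{\max}$ for all $x\in\RR^n$.
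\end{assumption}

A zero is needed for the threshold \eqref{eq:hgamma} below to be
defined. The Hessian bound limits the effect of centered noise on $h$,
as observed in \cite{cosner} for concave $h$ and in \cite{zhao} in
general.

\begin{lemma}\label{lem:taylor}
Under Assumption~\ref{ass:h}, let $z\in\RR^n$ be fixed and let $\eta$ be
a square-integrable random vector with mean zero. Then
\[
\EE[h(z+\eta)]\ge h(z)-\tfrac12\lambda_{\max}\EE\|\eta\|^2 .
\]
\end{lemma}

\begin{proof}
Take expectations in Taylor's inequality
$h(z+\eta)\ge h(z)+\nabla h(z)^\top\eta-\frac12\lambda_{\max}\|\eta\|^2$.
\end{proof}

\section{Main Results}\label{sec:main}

We first record one fact about the estimator and one about the
threshold. We then state and prove the safety guarantee.

\subsection{Kalman Prediction and Safety of the True State}

The Kalman predictor starts from $(\hat x_0,P_0)$ and is given by
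\begin{subequations}\label{eq:kalman}
\begin{align}
\hat x_{k+1}&=A_k\hat x_k+B_ku_k+K_k\nu_k,\label{eq:pred}\\
P_{k+1}&=A_kP_kA_k^\top+Q_k-K_k\Sigma_kK_k^\top,
\end{align}
\end{subequations}
where $\nu_k=y_k-C_k\hat x_k$ is the innovation and
\[
\Sigma_k=C_kP_kC_k^\top+R_k,\qquad K_k=A_kP_kC_k^\top\Sigma_k^{-1}.
\]
As usual, $\Sigma_k$ is assumed invertible. Since $\hat x_k$ is computed
from $y_{0:k-1}$ and earlier inputs, every Borel feedback of $\hat x_k$
is admissible. Let $e_k=x_k-\hat x_k$. The next lemma is the classical
innovations property \cite{anderson}.

\begin{lemma}\label{lem:innov}
Under Assumption~\ref{ass:noise}, for any inputs,
$e_k\sim\mathcal N(0,P_k)$ and the innovations
$\nu_k\sim\mathcal N(0,\Sigma_k)$ are independent. If the controller is
admissible, then $\nu_k$ is independent of $(\hat x_{0:k},u_k)$.
\end{lemma}

\begin{proof}
By \eqref{eq:sys} and \eqref{eq:pred},
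\[
\nu_k=C_ke_k+v_k,\qquad e_{k+1}+K_k\nu_k=A_ke_k+w_k .
\]
The inputs have cancelled, so the errors and innovations are jointly
Gaussian with mean zero. Suppose that $e_k$ has covariance $P_k$ and is
independent of $\nu_{0:k-1}$, which is true for $k=0$. Then
$(e_k,w_k,v_k)$, and hence $(e_{k+1},\nu_k)$, is independent of
$\nu_{0:k-1}$. Moreover, $\cov(\nu_k)=\Sigma_k$ and
\[
\EE[e_{k+1}\nu_k^\top]=A_kP_kC_k^\top-K_k\Sigma_k=0 .
\]
So $e_{k+1}$ is independent of $\nu_{0:k}$, and taking covariances in
the second identity gives $\cov(e_{k+1})=P_{k+1}$. This closes the
induction.

For an admissible controller, \eqref{eq:pred} and
$y_k=C_k\hat x_k+\nu_k$ show recursively that $y_{0:k-1}$,
$\hat x_{0:k}$ and $u_k$ are functions of $\nu_{0:k-1}$.
\end{proof}

Given $\sigma>0$, fix any $\gamma>0$ such that
\begin{equation}\label{eq:gamma}
\PP\Big[\max_{0\le k\le T}\|e_k\|>\gamma\Big]\le\sigma .
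\end{equation}
By Markov's inequality, it is enough that
$\sigma\gamma^2\ge\sum_{k=0}^T\tr P_k$. Following \cite{clark,zhao}, put
\begin{equation}\label{eq:hgamma}
h_\gamma=\sup\{h(x):\|x-x^0\|\le\gamma,\ h(x^0)=0\},
\end{equation}
so that $0\le h_\gamma\le M$, and define
\[
\hat h=h-h_\gamma,\qquad L=M-h_\gamma .
\]
The following is \cite[Lemma~4]{clark}, with the case of equality added.

\begin{lemma}\label{lem:threshold}
Under Assumption~\ref{ass:h}, let $h(x)<0$ and $\|x-\hat x\|\le\gamma$.
Then $\hat h(\hat x)\le0$, and equality forces $\hat x$ to be a local
maximizer of $h$.
\end{lemma}

\begin{proof}
Suppose $h(\hat x)\ge h_\gamma\ge0$. The segment from $x$ to $\hat x$
contains a zero $x^0\ne x$ of $h$, so $\|\hat x-x^0\|<\gamma$. By
\eqref{eq:hgamma}, $h\le h_\gamma$ on a neighborhood of $\hat x$. Both
claims follow.
\end{proof}

\subsection{Output-Feedback Safety Guarantee}

We use two exit probabilities for the estimate:
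\begin{align*}
P_e^{\hat x}&=\PP\Big[\min_{0\le k\le T}\hat h(\hat x_k)<0\Big],\\
\bar P_e^{\hat x}&=\PP\Big[\min_{0\le k\le T}\hat h(\hat x_k)\le0\Big].
\end{align*}
The first is the one in \cite{zhao}. Since
$P_e^{\hat x}\le\bar P_e^{\hat x}$, an upper bound on the second also
bounds the first. Finally, let
\begin{align*}
\rho_k&=\tfrac12\lambda_{\max}\EE\|K_k\nu_k\|^2\\
&=\tfrac12\lambda_{\max}
\tr\big(K_kR_kK_k^\top+K_kC_kP_kC_k^\top K_k^\top\big).
\end{align*}

\begin{theorem}\label{thm:main}
Consider system \eqref{eq:sys} and predictor \eqref{eq:kalman} under
Assumptions~\ref{ass:noise} and~\ref{ass:h}. Let $\gamma$ satisfy
\eqref{eq:gamma}, and suppose $L>0$. Let $\alpha\in(0,1)$, and let
$c_0,\dots,c_{T-1}$ and $\delta'$ be real constants with
$\delta'\le c_k-\rho_k$ for all $k<T$. If an admissible controller
satisfies
\begin{equation}\label{eq:cbf}
\hat h(A_k\hat x_k+B_ku_k)-c_k\ge\alpha\hat h(\hat x_k)
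\end{equation}
almost surely for all $k<T$, then
\begin{equation}\label{eq:safe}
P_s^x\ge1-\bar P_e^{\hat x}-\sigma,
\end{equation}
and the following bounds hold.
\begin{itemize}
\item If $\delta'<0$, then
\begin{equation}\label{eq:neg}
\bar P_e^{\hat x}\le\frac{L-\hat h(\hat x_0)}{L}\,\alpha^T
+\frac{L(1-\alpha)-\delta'}{L}\sum_{i=1}^T\alpha^{i-1}.
\end{equation}
\item If $\delta'\ge0$, then
\begin{equation}\label{eq:pos}
\bar P_e^{\hat x}\le1-\frac{\hat h(\hat x_0)}{L}
\Big(\frac{L\alpha+\delta'}{L}\Big)^T .
\end{equation}
\end{itemize}
If $h$ has no local maximum of value $h_\gamma$, then \eqref{eq:safe}
also holds with $P_e^{\hat x}$ in place of $\bar P_e^{\hat x}$.
\end{theorem}

\begin{proof}
Let $I_k$ be the indicator of the event that $\hat h(\hat x_j)>0$ for
all $j\le k$, and set
\[
p_k=\EE[I_k],\qquad m_k=\EE[I_k\hat h(\hat x_k)].
\]
Since $\hat h\le L$, we have $m_k/L\le p_k\le1$.

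Write $z_k=A_k\hat x_k+B_ku_k$. By Lemma~\ref{lem:innov}, the centered
vector $K_k\nu_k$ is independent of $(I_k,z_k)$, so we may integrate it
out first. Using $a^+\ge a$ and Lemma~\ref{lem:taylor}, and then
\eqref{eq:cbf}, we obtain
\begin{align}
m_{k+1}&=\EE\big[I_k\,\hat h(z_k+K_k\nu_k)^+\big]\notag\\
&\ge\EE\big[I_k\,(\hat h(z_k)-\rho_k)\big]\notag\\
&\ge\alpha m_k+\delta'p_k.\label{eq:key}
\end{align}
The integrands are bounded, because $c_k\le\hat h(z_k)\le L$ when
$I_k=1$. We now iterate \eqref{eq:key} from $m_0\ge\hat h(\hat x_0)$,
using $p_k\le1$ if $\delta'<0$ and $p_k\ge m_k/L$ if $\delta'\ge0$:
\[
Lp_T\ge m_T\ge
\begin{cases}
\alpha^T\hat h(\hat x_0)+\delta'\sum_{i=1}^T\alpha^{i-1},&\delta'<0,\\[2pt]
(\alpha+\delta'/L)^T\,\hat h(\hat x_0),&\delta'\ge0.
\end{cases}
\]
Since $\bar P_e^{\hat x}=1-p_T$ and
$1=\alpha^T+(1-\alpha)\sum_{i=1}^T\alpha^{i-1}$, these are
\eqref{eq:neg} and \eqref{eq:pos}.

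By Lemma~\ref{lem:threshold}, $h(x_k)<0$ implies that $\|e_k\|>\gamma$
or $\hat h(\hat x_k)\le0$. The last inequality is strict if $h$ has no
local maximum of value $h_\gamma$. Together with \eqref{eq:gamma}, this
gives both versions of \eqref{eq:safe}.
\end{proof}

\begin{remark}
The controller of \cite[Theorem~1]{zhao} minimizes the distance to a
nominal input subject to \eqref{eq:cbf}, with $c_k$ equal to the
parameter $c_J'$ of that paper. Theorem~\ref{thm:main} covers every
admissible feasible controller, and so covers the minimizer among them.
The range restriction on $c_J'$ is not needed. The condition $L>0$ is
implicit in \cite{zhao}, whose bounds divide by $L$, and we read the
condition \cite[(13)]{zhao} on $\delta'$ as holding at every step. The
extra hypothesis in the last sentence of the theorem holds, for example,
if $h$ is concave and $h_\gamma<\sup h$.
\end{remark}

\begin{remark}
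In \cite{xue,chen}, exited states stay in the recursion, so the
inductive inequality has to be verified on them as well. That check is
what imposes a sign condition on the offset and calls for a change of
rate. In \eqref{eq:key} they have weight zero, and the offset appears
multiplied by $p_k$. Hence \eqref{eq:key} holds for both signs at once,
and it uses \eqref{eq:cbf} only before the exit time. It also requires
no Markov property or transition kernel for the closed loop.
\end{remark}

\section{Examples}\label{sec:examples}

The two scalar examples below are not used in the proof. They explain
the two places where Theorem~\ref{thm:main} is worded differently from
\cite{zhao}. In both, $A_k=B_k=C_k=Q_k=1$, $\hat x_0=0$ and
$\lambda_{\max}=2$. Each input meets \eqref{eq:cbf}, so it is the
minimizer when it is also taken as the nominal input.

\subsection{An Estimate on the Threshold}

Let $T=1$, $P_0=0$, $R_0=1$, $h(x)=1-x^2$ and $M=2$. Take $u_0=c_0=0$
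and any $\alpha\in(0,1)$. Then $K_0=0$, $\hat x_1=0$ and $x_1=w_0$, so
\eqref{eq:gamma} holds with $\gamma=2$ and $\sigma=0.05$. Here
$h_\gamma=1$ and $\hat h(x)=-x^2$. Thus \eqref{eq:cbf} holds and
$P_e^{\hat x}=0$, whereas
\[
P_s^x=\PP[|w_0|\le1]<0.69<1-P_e^{\hat x}-\sigma .
\]
Therefore $\bar P_e^{\hat x}$ cannot always be replaced by
$P_e^{\hat x}$ in \eqref{eq:safe}.

\subsection{An Input That Uses the Current Measurement}

The problem formulation of \cite{zhao} lets $u_k$ depend on $y_k$, while
its proof treats $u_k$ as determined by $\hat x_k$. We show that the
bound can fail for the larger class of inputs.

Let $R_k=P_0=2$. Then $P_k=2$ and $K_k=1/2$ for all $k$, and the
variables $\eta_k=K_k\nu_k$ are independent standard Gaussians by
Lemma~\ref{lem:innov}. Fix $\sigma\in(0,1)$, let $T\ge2$, and take
\[
\gamma^2=2(T+1)/\sigma,\qquad h(x)=(\gamma+T/2)^2-x^2,
\]
with $M=h(0)$. Then $L=T^2/4$, $\hat h(x)=L-x^2$ and $\rho_k=1$. Choose
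$\alpha=1-T^{-2}$, $c_k=1/4$ and $\delta'=-3/4$. The right side of
\eqref{eq:neg} is at most $4/T$, and \eqref{eq:cbf} becomes
$(\hat x_k+u_k)^2\le\alpha\hat x_k^2$. This constraint is met by
\[
u_k=\sqrt\alpha\,|\hat x_k|\sgn(\eta_k)-\hat x_k ,
\]
which is a function of $y_{0:k}$. Almost surely,
$|\hat x_{k+1}|=\sqrt\alpha\,|\hat x_k|+|\eta_k|$, and so
\[
|\hat x_T|\ge\alpha^{T/2}\sum_{k=0}^{T-1}|\eta_k| .
\]
As $T\to\infty$, the right side divided by $T$ tends in probability to
$\sqrt{2/\pi}>1/2$. Since $\gamma=O(\sqrt T)$ and
$e_T\sim\mathcal N(0,2)$, it follows that $P_e^{\hat x}\to1$ and
$P_s^x\to0$. The bound would instead give $P_s^x\ge1-4/T-\sigma$.

\section{Conclusion}\label{sec:conclusion}

We have given an elementary proof of the output-feedback safety bound of
\cite{zhao}, for linear Gaussian systems, $C^2$ barriers that are
bounded above with bounded Hessian, and feasible controllers based on
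earlier measurements. Once the innovations are known to be independent
of the past, the exit bound follows from the single inequality
\eqref{eq:key}, and the sign of the offset only decides which estimate
of $p_k$ to insert. As in the original theorem, feasibility of the
barrier constraint is a hypothesis and has to be checked separately.

\end{document}
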